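# Spurious fit and sharp penalty thresholds in gene–environment interaction analysis under the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse group penalization for gene–environment (G-E) Cox models is known to have a consistent local minimizer. We study when the same objective function prefers a model made of noise. Consider $n$ subjects, $d$ failures, fixed numbers of exposures and signal genes, and $p=n^{a+o(1)}$ genes with $a>1$, the noise genes being independent and standard normal. Under an overlap condition on the failure times, we determine to first order the best partial likelihood attainable at every model size proportional to $n$. With $q$ continuous exposures, $(1+o_p(1))\,d\log n/(\log p+q\log n)$ noise genes are necessary and sufficient to order the failures perfectly. For general exposures, this number depends on how their distribution concentrates on subspaces. A linear program then gives the sharp tuning boundary below which global minimization selects order $n$ noise genes. This can happen while the oracle estimator is a local minimizer. Under a regular Cox model, the same boundary separates consistency from inconsistency for hierarchical subset selection with no cap on model size.

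**Keywords** Gene–environment interaction analysis · Cox model · Global minimizer · Spurious fit · Phase transition

## 1 Introduction

In joint G-E analysis of a survival outcome, many genes and their interactions with a few exposures enter one regression model. Selection is usually required to be hierarchical, so that an interaction appears only together with its gene. Fang et al. (2023) achieve this under the Cox model with a bounded sparse group penalty. They prove that, for sufficiently large tuning parameters, some local minimizer has the oracle property. Two improvements suggest themselves: lowering the tuning parameters to the noise level $\sqrt{\log p/n}$, and replacing the local minimizer by a global one. We show that the two cannot in general be made together, and we locate the obstruction exactly.

Global minimizers with concave penalties are well studied in linear regression (Zhang and Zhang 2012). For the Cox model, Bradic et al. (2011) and Luo et al. (2015) treat local solutions or models of restricted size. Fan and Zhou (2016) describe the best fit obtainable from noise covariates when the selected subset is small relative to $n$. Without selection, Cover (1967) counts the orderings that linear predictors can induce, and Ye et al. (2022) study the existence of the Cox estimator for Gaussian designs of proportional dimension. Xu et al. (2025) use statistical mechanics to study perfect binary classification with variable selection. To our knowledge, none of this work covers the selection of order $n$ genes with their interactions.

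Large models matter here for two reasons. First, the negative log partial likelihood of the true model has order $n\log n$ (Li et al. 2018), while that of a perfectly ordering predictor can be made arbitrarily small. A model with order $n$ genes can therefore repay a charge of order $\log n$ per gene. In logistic regression, where the total gain over the null model is at most $n\log 2$, it cannot. Second, all genes share the same exposures. Their interaction columns are dependent, and counting parameters can give the wrong answer.

In this article, we find the limit of the best spurious fit for general exposure distributions and any mixture of interaction patterns, assuming independent Gaussian noise genes and polynomial dimension. From it we obtain the limit of the global infimum of the objective function of Fang et al. (2023), and the consistency region for hierarchical subset selection. With continuous exposures, the critical charge is $\log p$ for a gene alone and $\log p+q\log n$ for a gene with all its interactions. The second requirement does not appear when only $o(n)$ genes are allowed.

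## 2 Methods

For subject $i$, let $Y_i$ be the observed time, $\delta_i$ the failure indicator, $E_i\in\mathbb R^q$ the exposures, and $X_{i1},\dots,X_{ip}$ the genes. Write $Z_i=(1,E_i^\top)^\top$, with coordinates $0,\dots,q$, and $d=\sum_i\delta_i$. Gene $j$ has coefficient vector $b_j=(b_{j0},\dots,b_{jq})^\top$, where $b_{j0}$ is its main effect.

Genes are divided into *signal genes* and *noise genes*. Let $U_i$ collect $E_i$ and the vectors $X_{ij}Z_i$ of the signal genes. With $\phi=(\gamma,(b_j)_{j\text{ noise}})$, the linear predictor and the normalized negative log partial likelihood are

$$\zeta_i=U_i^\top\gamma+\sum_{j\text{ noise}}X_{ij}Z_i^\top b_j,\qquad F=\frac1n\sum_{i=1}^n\delta_i\Big(\log\sum_{i':Y_{i'}\ge Y_i}e^{\zeta_{i'}}-\zeta_i\Big)\ge0 .$$

We write $F(\phi)$ or $F(\zeta)$ as convenient. With $\Lambda=\sqrt{q+1}\,\lambda_1$, the objective function of Fang et al. (2023) is

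$$Q_n(\phi)=F(\phi)+\sum_{j=1}^p\Big\{\rho(\|b_j\|;\Lambda,\kappa)+\sum_{l=1}^q\rho(|b_{jl}|;\lambda_2,\kappa)\Big\}.\tag{1}$$

A *model* is a set of genes, each with its main effect and a *pattern* $J\subseteq\{1,\dots,q\}$ of permitted interactions. The main effects of $E$ are always included. We also consider the subset selection analogue of (1),

$$\mathrm{IC}(\mathcal M)=n\inf_{\phi\in\mathcal M}F(\phi)+\big(u_n\,\#\text{genes}+v_n\,\#\text{interactions}\big)\log n .\tag{2}$$

A model has *profile* $x=(x_J)$ if it contains $nx_J$ noise genes of pattern $J$. Put $|x|=\sum_Jx_J$. Let $F_n^*(x)$ be the infimum of $F$ over all models whose profile is at most $x$ coordinatewise.

A predictor *orders perfectly* if every failure has a strictly larger value than all other members of its risk set. In that case $F(t\zeta)\to0$ as $t\to\infty$. Let $K_n$ be the least number of noise genes, with all interactions permitted, for which such a predictor exists.

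### 2.1 Computation of the thresholds

Let $a=\lim\log p/\log n$, $\pi_0=P(\delta=1)$ and $\pi(\cdot)=P(\delta=1,\ Z\in\cdot)$. For a linear subspace $V\subseteq\mathbb R^{q+1}$, let $r_J(V)$ be the dimension of its projection on the coordinates $\{0\}\cup J$. Define

$$\Delta(x)=\sup_V\Big\{\pi(V)-\sum_Jx_Jr_J(V)\Big\},\qquad \beta(x)=\min\Big\{1,\frac{(a-1)|x|}{\Delta(x)}\Big\},$$

with $\beta(x)=1$ if $\Delta(x)=0$. Among failures with $Z_i\in V$, a gene of pattern $J$ supplies at most $r_J(V)$ independent columns. Thus $n\Delta(x)$ measures the rank deficiency of the design on the failures. When all interactions are permitted, this is the deficiency formula of matroid partition (Edmonds 1965).

For a gene charge $u>0$ and an interaction charge $v\ge0$, put $c(x)=\sum_Jx_J(u+v|J|)$ and

$$x^*=\sup_V\frac{\pi(V)}{a-1+\dim V},$$

$$c^*=\min\Big\{c(x):\ x\ge0,\ \ \sum_Jx_J\big(a-1+r_J(V)\big)\ge\pi(V)\ \text{ for all }V\Big\}.\tag{3}$$

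The vector $(r_J(V))_J$ takes finitely many values, so (3) is a finite linear program. Its feasible set is $\{x:\beta(x)=1\}$.

### 2.2 Theoretical properties

"With high probability" means with probability tending to one. We use the following conditions.

**Condition 1** The number $q$ and the number of signal genes are fixed, and $\log p/\log n\to a\in(1,\infty)$. The triples $(U_i,Y_i,\delta_i)$ are i.i.d. from a fixed law, and $E$ has finite moments of all orders. The noise gene values are i.i.d. $N(0,1)$ and independent of these triples.

**Condition 2** $\pi_0>0$. Given $\delta=1$, the distribution of $Y$ is continuous, and the product of the marginal laws of $U$ and $Y$ is absolutely continuous with respect to their joint law.

**Condition 3** The function $\rho(\cdot;\lambda,\kappa)$ is nondecreasing and concave on $[0,\infty)$, vanishes at zero, has right derivative $\lambda$ there, and is constant on $[\kappa\lambda,\infty)$. The value $\kappa$ is fixed, $\lambda_1,\lambda_2=O(\sqrt{\log n/n})$, and

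$$\frac{n\rho(\kappa\Lambda;\Lambda,\kappa)}{\log n}\to u>0,\qquad \frac{n\rho(\kappa\lambda_2;\lambda_2,\kappa)}{\log n}\to v\ge0 .$$

**Condition 4** The event time has hazard $\lambda_0(t)\exp(U^\top\gamma^*)$, and every signal gene has a nonzero main effect. The vector $U$ is bounded and has nonsingular covariance. The censoring time is independent of $U$ and the event time jointly, is at most $\tau$, and equals $\tau$ with positive probability. Also $0<\int_0^\tau\lambda_0<\infty$.

Condition 2 says that subjects of every covariate type can fail both early and late. It holds under the Cox model whenever $\pi_0>0$ and censoring is independent of the covariates and event time, but it does not require proportional hazards. Condition 3 covers SCAD and MCP. For MCP, $u=\lim\kappa n\Lambda^2/(2\log n)$ and $v=\lim\kappa n\lambda_2^2/(2\log n)$. Condition 4 implies Condition 2 and the regularity conditions of Andersen and Gill (1982) for regression on $U$. It is needed only for statements about the true model.

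**Theorem 1** *Assume Conditions 1 and 2, and fix $x\ge0$.*

*(a) $F_n^*(x)/\log n\to\pi_0\{1-\beta(x)\}$ in probability.*

*(b) If $(a-1)|x|>\Delta(x)$, then with high probability some model of profile at most $x$ orders perfectly.*

*(c) $K_n/n\to x^*$ in probability.*

**Theorem 2** *Assume Conditions 1–3. Then $\inf Q_n/\log n\to\min(\pi_0,c^*)$ in probability. Let $\hat\phi$ satisfy $Q_n(\hat\phi)\le\inf Q_n+o_p(\log n)$.*

*(a) If $c^*<\pi_0$, then $\hat\phi$ selects at least $(x^*-o_p(1))n$ noise genes, and $F(\hat\phi)=o_p(\log n)$.*

*(b) If $c^*>\pi_0$, then only $o_p(n)$ genes have $\|\hat b_j\|\ge\kappa\Lambda$, and $F(\hat\phi)=(\pi_0+o_p(1))\log n$.*

**Theorem 3** *Assume Conditions 1 and 4, $u_n\to u>0$ and $v_n\to v>0$. Minimize (2) over all models. If $c^*>\pi_0$, the true model is the unique minimizer with high probability. If $c^*<\pi_0$, every minimizer contains at least $(x^*-o_p(1))n$ noise genes.*

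Theorem 1 has a simple interpretation. The choice of genes supplies about $n(a-1)|x|\log n$ units of entropy. Matching a trend in the failure times to accuracy $n^{-\beta}$ costs $\beta\log n$ in each of the $n\Delta(x)$ directions that the coefficients cannot reach. Equating the two gives $\beta(x)$. Theorem 2 shows that penalization does not settle at an intermediate fit: as $c^*$ crosses $\pi_0$, the solution jumps from no first-order overfitting to complete overfitting.

The local threshold is different, as the following standard calculation shows. Let $\sigma^2$ be the largest eigenvalue of $\mathbb E(\delta ZZ^\top)$. The oracle estimator is the maximum partial likelihood estimator in the true model.

**Proposition 1** *Assume Conditions 1, 3 and 4, $n\lambda_2^2\to\infty$, and $\liminf n\Lambda^2/(2\log p)>\sigma^2$. Then the oracle estimator is a local minimizer of $Q_n$ with high probability. For MCP, the last assumption reads $u>\kappa a\sigma^2$.*

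The proofs are in the Appendix.

## 3 Examples

**Example 1: continuous exposures.** If $E$ has a density, then $\pi(V)=0$ for every proper subspace. Hence

$$x^*=\frac{\pi_0}{a+q},\qquad c^*=\pi_0\min\Big\{\frac ua,\ \frac{u+qv}{a+q}\Big\}.$$

So $c^*>\pi_0$ exactly when $u>a$ and $u+qv>a+q$.

Suppose also that Condition 4 holds and that the exposures are centered, uncorrelated and of unit variance, so that $\sigma^2\le1$. Take MCP with $v=0$ and $n\lambda_2^2\to\infty$. For every

$$\kappa a<u<a+q,$$

the oracle estimator is a local minimizer, while global minimization selects order $n$ noise genes. With $\kappa=3$ and $q=5$, the values used by Fang et al. (2023), this interval is nonempty for all $1<a<5/2$. The ratio of its endpoints is unbounded in $q$.

**Example 2: one binary exposure.** Let $w\in[1/2,1)$ be the probability of the more common exposure level among failures. The constraints in (3) reduce to

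$$a(x_\emptyset+x_{\{1\}})\ge\pi_0w,\qquad ax_\emptyset+(a+1)x_{\{1\}}\ge\pi_0 .$$

If $w\le a/(a+1)$, the formulas of Example 1 hold with $q=1$. Otherwise,

$$x^*=\frac{\pi_0w}{a},\qquad c^*=\pi_0\min\Big\{\frac ua,\ \frac{wu}{a}+(1-w)v\Big\}.$$

The critical penalty therefore depends on exposure prevalence.

For instance, charge $\log p$ for choosing a gene and the BIC amount $\frac12\log n$ for each coefficient, so that $u=a+\frac12$ and $v=\frac12$. Under the conditions of Theorem 3, this criterion is consistent for one binary exposure with $w>a/(a+1)$. It is inconsistent for two or more continuous exposures.

**Example 3: three continuous and two binary exposures.** This is the exposure design simulated by Fang et al. (2023). Suppose that the continuous exposures have a density in each of the four cells, and let $w_1\ge w_2$ be the two largest cell probabilities among failures. One cell spans dimension 4, two span dimension 5, and three or four span dimension 6. Thus

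$$x^*=\pi_0\max\Big\{\frac{w_1}{a+3},\ \frac{w_1+w_2}{a+4},\ \frac1{a+5}\Big\}.$$

## 4 Discussion

We have determined how much partial likelihood can be gained from noise genes and their interactions, and how large a bounded penalty must be to prevent complete overfitting. The results do not contradict Fang et al. (2023), whose theorem concerns a local minimizer and larger tuning parameters. They limit how far that theorem can be strengthened.

Some questions remain open. Above the boundary, exact recovery is proved for (2), whereas for (1) with fixed $\kappa$ we prove only Theorem 2(b). Selection at $c^*=\pi_0$, correlated noise genes and growing $q$ are not treated. The limits are on a logarithmic scale and may be approached slowly. Finally, the construction is not algorithmic, and we do not claim that a local algorithm finds the spurious models.

## Appendix: Proofs

Constants $c,C>0$ do not depend on $n$. They may depend on the small parameters $\eta$ and $\varepsilon$, except in expressions of the form $C\eta$ or $C\varepsilon$. We call $(U_i,Y_i,\delta_i)_{i\le n}$ the *data*, and label the failures $1,\dots,d$ in time order.

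### A.1 Preliminaries

Call a set of subjects *simple* if it is defined by at most two polynomial inequalities of degree at most two in $U_i$.

**Lemma 1** *Assume Conditions 1 and 2.*

*(a) Almost surely, $\max_i\|Z_i\|=n^{o(1)}$, and the measure that puts mass $1/n$ on each of $Z_1,\dots,Z_d$ converges to $\pi$, both weakly and uniformly over subspaces.*

*(b) For fixed $K$, with high probability all noise entries satisfy $|X_{ij}|\le\log n$, and $\|X_S\|_{\rm op}^2\le Cn\log n$ for every set $S$ of at most $Kn$ noise genes.*

*(c) For $\eta\in(0,1)$ there is $c>0$ such that, with high probability, every simple set with at least $\eta n/2$ failures contains at least $cn$ of the first $\lceil\eta d\rceil$ failures and at least $cn$ of the last $\lceil\eta d\rceil$.*

*Proof.* Part (a) follows from the Borel–Cantelli lemma, the strong law, and the uniform law of large numbers for Vapnik–Chervonenkis (VC) classes. Part (b) follows from Gaussian tails, the bound $P(\|X_S\|_{\rm op}>\sqrt n+\sqrt{|S|}+t)\le e^{-t^2/2}$, and a union bound over $e^{Cn\log n}$ sets.

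For (c), let $B$ be the lower or upper $\eta/2$ tail of the law of $Y$ given $\delta=1$. With high probability, all failures in $B$ are among the first, or last, $\lceil\eta d\rceil$. The regions $A$ that define simple sets form a VC class. So, uniformly, a region with $\eta n/2$ failures has $P(U\in A\mid\delta=1)\ge\eta/4$. The product measure of $A\times B$ is then at least $\eta^2/8$. Absolute continuity bounds its joint probability away from zero, and the uniform law completes the proof. ∎

### A.2 A limit on spurious fit

The next proof uses sample compression (Littlestone and Warmuth 1986). A solution is reconstructed from some of the rows, and the other rows remain independent of it.

**Lemma 2** *Assume Conditions 1 and 2, and fix $0\le\beta'<\beta<1$. With high probability,*

$$nF(g+e)>d(1-\beta)\log n$$

*for every predictor $g$ from a model with $\beta(x)\le\beta'$ and every $e\in\mathbb R^n$ with $\|e\|\le\sqrt n\,(\log n)^2\max_i\|Z_i\|$.*

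*Proof.* For these profiles, $(a-1)|x|\le\beta'\Delta(x)$ and $\pi_0-(q+1)|x|\le\Delta(x)\le1$. So $|x|$ is bounded, and

$$\Delta(x)\ge\pi_0(a-1)/(a+q).\tag{4}$$

Fix a small $\eta>0$, put $m=\lceil\eta d\rceil$, and suppose that $\zeta=g+e$ violates the claim.

*Step 1: a good fit follows a monotone trend.* For $i\le d$, define

$$h_i=\log\sum_{i'=i}^de^{\zeta_{i'}},\qquad \ell_i=h_i-\zeta_i\ge0 .\tag{5}$$

Then $\sum_i\ell_i\le nF(\zeta)$, and $h_i-h_{i+1}=-\log(1-e^{-\ell_i})\ge e^{-\ell_i}$ for $i<d$. By Jensen's inequality,

$$H:=h_m-h_{d-m}\ge(d-2m)\exp\Big\{-\frac{d(1-\beta)\log n}{d-2m}\Big\}\ge n^{\beta-4\eta}.$$

By Markov's inequality, $|g_i-h_i|\le n^\eta$ for all but $n^{1-\eta/2}$ failures. Discard these exceptions.

Add an intercept to the model and replace $g$ by $(g-h_{d-m})/H$. For $m<i\le d-m$, let $y_i$ be $(h_i-h_{d-m})/H$ rounded down to a multiple of $1/n$. This sequence is monotone in $[0,1]$, so it has at most $4^n$ possible values. With $r=2n^{5\eta-\beta}$, the retained failures satisfy

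$$g_i\ge1-r\ \ (i\le m),\qquad |g_i-y_i|\le r\ \ (m<i\le d-m),\qquad g_i\le r\ \ (i>d-m).\tag{6}$$

*Step 2: every solution of (6) has a substantial noise component.* Take any solution in the same model, with noise gene set $S$. Write

$$g_i=\mu_i+X_{i,S}BZ_i,\qquad \sigma_i=\|BZ_i\|,$$

where $\mu_i$ is affine in $U_i$ and $B$ has rows $b_j^\top$. We claim that at most $\eta n$ failures have $\sigma_i<n^{-\eta}$.

The vectors $BZ_i$ lie in a space of dimension at most $q+1$. Hence

$$\sum_{i:\sigma_i<n^{-\eta}}(X_{i,S}BZ_i)^2\le n^{-2\eta}(q+1)\|X_S\|_{\rm op}^2=o(n),$$

and $|g_i-\mu_i|\le1/4$ for all but $o(n)$ of these subjects.

If the claim fails, one of the simple sets $\{\sigma_i<n^{-\eta},\ \mu_i\ge1/2\}$ and $\{\sigma_i<n^{-\eta},\ \mu_i<1/2\}$ has at least $\eta n/2$ failures. By Lemma 1(c), in the first case there is a retained failure $i>d-m$ with $g_i\ge1/4$. In the second there is a retained failure $i\le m$ with $g_i\le3/4$. Both contradict (6).

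*Step 3: compression.* System (6) defines a nonempty polyhedron in the coefficients. A minimal face of a polyhedron is the entire solution set of a subsystem of tight constraints (Schrijver 1986, Theorem 8.4). Choose such a subsystem with linearly independent rows $I$, and let $\hat\theta$ be its solution of minimum norm. Then $\hat\theta$ satisfies (6). Given the data, the model, $y$, $I$ and the choice of tight sides, it depends only on the rows $I$ of $X$.

For every $V$, the rank of the design on the failures is at most

$$1+\dim U+n\sum_Jx_Jr_J(V)+\#\{i\le d:Z_i\notin V\}.$$

So $d-|I|\ge n\Delta(x)-o(n)$, uniformly, by Lemma 1(a). Apply Step 2 to $\hat\theta$. There is a set $N\subseteq\{m+1,\dots,d-m\}\setminus I$, of size at least $n(\Delta(x)-4\eta)$, on which

$$\sigma_i(\hat\theta)\ge n^{-\eta}\quad\text{and}\quad|g_i(\hat\theta)-y_i|\le r.\tag{7}$$

Now fix the model, $y$, $I$, the tight sides and $N$. Conditionally on the data and the rows $I$, the values $g_i(\hat\theta)$, $i\in N$, are independent normal variables with variances $\sigma_i^2$. Thus (7) has probability at most $(2n^{6\eta-\beta})^{|N|}$.

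A profile with $k=n|x|$ noise genes has at most $C2^{qk}\binom pk\le C^n(p/n)^k$ models. The other choices, including the profile, number at most $C^n$. The union bound is therefore at most $n^{n\omega}$, where

$$\omega=\sup_x\{(a-1)|x|-(\beta-6\eta)(\Delta(x)-4\eta)\}+o(1)\le-(\beta-\beta')\inf_x\Delta(x)+10\eta+o(1).$$

By (4), this is negative and bounded away from zero when $\eta$ is small. ∎

Applying Lemma 2 on increasingly fine finite grids of $\beta'$ gives, uniformly over all models and admissible $e$,

$$F(g+e)\ge\{\pi_0(1-\beta(x))-o_p(1)\}\log n .\tag{8}$$

### A.3 Construction of spurious models

We need a continuous version of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). The proof follows the planting argument of Mossel et al. (2022).

Let $\mu$ be a probability measure on a Euclidean space. A *partial tuple* is a family $(z_l)_{l\in S}$ of points, with $S\subseteq\{1,\dots,k\}$. A measure $\nu$ on partial tuples, of total mass $|\nu|\le1$, is *$R$-spread* if, for every $T\subseteq\{1,\dots,k\}$,

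$$\nu(T\subseteq S,\ z_T\in\cdot)\le R^{|T|}\mu^{\otimes T}(\cdot).$$

**Lemma 3** *Let $\nu$ be $R$-spread and concentrated on a measurable family $\mathcal G$ of partial tuples with $|S|<2^t$. Take $t$ independent $k\times M$ arrays with i.i.d. $\mu$ entries, and suppose that $\epsilon=(4R/M)^{1/2}\le1$. With probability at least $|\nu|-2t\epsilon$, some member of $\mathcal G$ has each of its entries $z_l$ in row $l$ of one of the arrays.*

*Proof.* We use induction on $t$. For $t=0$, only the empty tuple occurs and the claim is trivial.

Let $A$ be the first array. Independently draw $z$ from $\nu$ and a uniform position in each row $l\in S$. Let $\theta$ be this set of positions, and let $\tilde A$ be $A$ with $z$ written into $\theta$.

Let $f_S$ be the density of $\nu$ on tuples with index set $S$. Relative to counting measure and the law of $A$, the pair $(\theta,\tilde A)$ has density $w(\theta,\tilde A)=M^{-|S|}f_S(\tilde A_\theta)$. Put $W=\sum_{\theta'}w(\theta',\tilde A)$, and draw $\theta'$ with probability $w(\theta',\tilde A)/W$. Then $(\theta',\tilde A)$ has the same law as $(\theta,\tilde A)$. In particular, $\tilde A_{\theta'}\in\mathcal G$.

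Fix $z$, $\theta$ and $T\subseteq S$. The entries outside $\theta$ are i.i.d. $\mu$. Sum $w(\theta',\tilde A)$ over all $\theta'$ that meet $\theta$ exactly in the rows $T$. The expectation of this sum is at most

$$M^{-|T|}\sum_{S'\supseteq T}\int f_{S'}(z_T,\cdot)\,d\mu^{\otimes(S'\setminus T)}\le(R/M)^{|T|}.$$

With $m=2^{t-1}$, summing over $|T|\ge m$ gives at most $4^m(R/M)^m\le\epsilon^2$. The event $W\le\epsilon$ has mass at most $\epsilon$, because $W$ is the density of $\tilde A$. So the event $|\theta\cap\theta'|\ge m$ has mass at most $2\epsilon$.

Given $A$, let $\nu_A$ be the law of $\tilde A_{\theta\cap\theta'}$ restricted to $|\theta\cap\theta'|<m$. This tuple is a subtuple of $z$, which is independent of $A$, so $\nu_A$ is $R$-spread. It is concentrated on tuples that entries of $A$ complete to a member of $\mathcal G$. Moreover $\mathbb E|\nu_A|\ge|\nu|-2\epsilon$. Apply the induction hypothesis to $\nu_A$ and the other arrays. ∎

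Fix $x\ne0$ and $\eta\in(0,1)$. Take $k=\sum_J\lfloor nx_J\rfloor$ slots with patterns $J_1,\dots,J_k$, where pattern $J$ occurs $\lfloor nx_J\rfloor$ times. Write $\bar J=\{0\}\cup J$. For the rest of this section, condition on a data sequence that satisfies Lemma 1(a). The next lemma is where the exposure distribution enters.

**Lemma 4** *Let $\omega_1,\dots,\omega_k\in\mathbb R^{q+1}$ be independent, with $\omega_l=0$ for $l\le\eta k$. For $l>\eta k$, let $\omega_l$ vanish outside $\bar J_l$ and have a density at most one on $[-1,1]^{\bar J_l}$. Put $\Gamma=k^{-1}\sum_l\omega_l\omega_l^\top$, and let $\epsilon$ be a fixed negative power of $n$. Then*

$$\mathbb E\prod_{i\le d}\min\Big\{1,\frac{\epsilon}{(Z_i^\top\Gamma Z_i)^{1/2}}\Big\}\le\epsilon^{\,n\{\pi_0-\Delta(x)-(q+1)\eta|x|-o(1)\}} .$$

*Proof.* Round the entries of $\Gamma+\epsilon^2I$ to a grid of mesh $c\epsilon^2$. This gives one of $n^{O(1)}$ symmetric matrices $G$, with $G/2\preceq\Gamma+\epsilon^2I\preceq2G$. Since $\|Z_i\|\ge1$, the $i$th factor is at most $2\epsilon\|Z_i\|(Z_i^\top GZ_i)^{-1/2}$.

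The relation $\Gamma\preceq2G$ implies $\sum_l\omega_l^\top G^{-1}\omega_l\le2k(q+1)$. The exponential Markov inequality and a Gaussian integral give

$$P(\Gamma\preceq2G)\le C^k\prod_{l>\eta k}\big\{\det(G^{-1})_{\bar J_l\bar J_l}\big\}^{-1/2}.$$

Extending this product to all $l$ costs a factor of at most $(C/\epsilon)^{(q+1)\eta k}$. It remains to show that every sequence $G=G_n$ with $\epsilon^2I/2\preceq G\preceq CI$ satisfies

$$\liminf\frac{1}{2n\log(1/\epsilon)}\Big[\sum_{i\le d}\log\frac{Z_i^\top GZ_i}{\epsilon^2\|Z_i\|^2}+\sum_{l\le k}\log\det(G^{-1})_{\bar J_l\bar J_l}\Big]\ge\pi_0-\Delta(x).\tag{9}$$

Pass to a subsequence attaining the lower limit. Along a further subsequence, the eigenvalues are $\epsilon^{2t_j+o(1)}$ with $1\ge t_0\ge\dots\ge t_q\ge0$, and the eigenvectors converge to an orthonormal basis $o_0,\dots,o_q$. Put $V_s=\operatorname{span}\{o_j:t_j>s\}$.

If $z_n\to z\neq0$, then

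$$\liminf\frac{\log\{z_n^\top Gz_n/(\epsilon^2\|z_n\|^2)\}}{2\log(1/\epsilon)}\ge\max\{1-t_j:o_j^\top z\ne0\}=\int_0^1\mathbf 1(z\notin V_s)\,ds .$$

These ratios are bounded below. By Fatou's lemma for weakly convergent measures, the first sum in (9) contributes at least $\int_0^1\{\pi_0-\pi(V_s)\}\,ds$.

For a pattern $J$, go through $o_0,\dots,o_q$ in order. Keep $o_j$ if its projection on $\bar J$ is linearly independent of the projections already kept. The kept indices $T$ give a nonzero minor, and $\#\{j\in T:t_j>s\}=r_J(V_s)$. By the Cauchy–Binet formula,

$$\liminf\frac{\log\det(G^{-1})_{\bar J\bar J}}{2\log(1/\epsilon)}\ge\sum_{j\in T}t_j=\int_0^1r_J(V_s)\,ds .$$

The left side of (9) is therefore at least $\int_0^1\{\pi_0-\pi(V_s)+\sum_Jx_Jr_J(V_s)\}\,ds\ge\pi_0-\Delta(x)$. ∎

**Lemma 5** *Let $\beta>0$, possibly larger than one, satisfy $\beta\Delta(x)<(a-1)|x|$. Put $r=n^{-\beta}$. Let $I_i=[-i/n-r,\,-i/n]$ for $i\le d$, and $I_i=[-4,-3]$ for censored subjects. With high probability, some model of profile at most $x$ has a predictor $\xi$ with $\xi_i\in I_i$ for all $i$.*

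*Proof.* Choose $\alpha$ with $\beta\Delta(x)/|x|<\alpha<a-1$, and a small $\eta<\beta$. We construct an $n^\alpha$-spread measure on suitable $k$-tuples of gene columns, with $\mu=N(0,I_n)$.

*Step 1: a planted law.* Put

$$b_l=k^{-1/2}\{(1,0,\dots,0)^\top+n^{-\eta}w_l\}.$$

Here $w_l=0$ for $l\le\eta k$, and the other $w_l$ are independent and uniform on $[0,1]^{\bar J_l}$. Uniformly,

$$c_{il}:=Z_i^\top b_l=k^{-1/2}(1+o(1)),\qquad \sigma_i^2:=\sum_lc_{il}^2=1+o(1).$$

Draw independent $y_i$ uniformly from $I_i$. Then draw the rows of an $n\times k$ matrix $X$ independently from the standard normal law conditioned on $\xi_i:=\sum_lc_{il}X_{il}=y_i$. Every matrix so obtained admits the required predictor.

Let $f$ be the density of $X$ relative to the standard normal law, and let $\varphi_s$ denote the $N(0,s^2)$ density. Given $b$, the density of $X$ is $\prod_i\mathbf 1(\xi_i\in I_i)/\{|I_i|\varphi_{\sigma_i}(\xi_i)\}$. Hence

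$$f(X)\le C^nr^{-d}\,P_b(\xi_i\in I_i\text{ for all }i\le d).$$

*Step 2: the second moment.* Let $b'$ be an independent copy of $b$, and let $X$ be standard normal. Define $\Gamma$ from $\omega_l=w_l-w_l'$. Given $b$ and $b'$, the difference $\xi_i-\xi_i'$ has variance $n^{-2\eta}Z_i^\top\Gamma Z_i$. It does not involve the first $\lfloor\eta k\rfloor$ columns, which contribute variance $\eta+o(1)$ to $\xi_i$. Therefore

$$P(\xi_i\in I_i,\ \xi_i'\in I_i\mid b,b')\le Cr\min\{1,\ n^{\eta-\beta}(Z_i^\top\Gamma Z_i)^{-1/2}\},\qquad i\le d.$$

Lemma 4 gives $\mathbb Ef^2\le n^{n\{\beta\Delta(x)+C\eta\}}$. For small $\eta$, this is $o(n^{\alpha(1-\eta)k})$. By Markov's inequality, with high probability under the planted law,

$$f(X)\le n^{\alpha(1-\eta)k}.\tag{10}$$

Also put $D_l=\sum_iy_ic_{il}X_{il}/\sigma_i^2$. Under the planted law, given $b$ and $y$, it is normal with bounded mean and variance. So with high probability,

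$$\max_lD_l\le(\alpha/2)\log n.\tag{11}$$

Let $\nu$ be the planted law of $X$ restricted to (10) and (11). Then $|\nu|\to1$.

*Step 3: the spread property.* If $|T|\ge(1-\eta)k$, then (10) bounds the marginal density of the columns $T$ by $n^{\alpha|T|}$.

Otherwise, put $s_i=\sum_{l\in T}c_{il}X_{il}$ and $\tilde\sigma_i^2=\sum_{l\notin T}c_{il}^2$. Then $1\le\sigma_i^2/\tilde\sigma_i^2\le1+2|T|/(\eta k)$. Given $b$ and $y$, the planted density of the columns $T$ is

$$\prod_i\frac{\varphi_{\tilde\sigma_i}(y_i-s_i)}{\varphi_{\sigma_i}(y_i)}\le\prod_i\frac{\sigma_i}{\tilde\sigma_i}\,e^{y_is_i/\sigma_i^2}\le\exp\Big\{\frac{n|T|}{\eta k}+\sum_{l\in T}D_l\Big\}.$$

On (11), this is at most $n^{\alpha|T|}$ for large $n$. Averaging over $b$ and $y$ shows that $\nu$ is $n^\alpha$-spread.

Arrange the noise genes into $t=\lfloor\log_2k\rfloor+1$ arrays, each with $k$ rows and $M=n^{a-1+o(1)}$ columns. Since $\alpha<a-1$, Lemma 3 completes the proof. ∎

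### A.4 Proof of Theorem 1

The function $\beta(x)$ is nondecreasing in each coordinate, so (8) gives the lower bound in (a).

For $x=0$, the upper bound follows from $F(0)\le(d/n)\log n$. For $x\ne0$, take $0<\beta<\beta(x)$ and the predictor $\xi$ of Lemma 5. Each failure contributes to $nF(\xi/r)$ at most

$$\log\Big\{e\sum_{m\ge0}e^{-m/(nr)}+ne^{-1/r}\Big\}\le(1-\beta)\log n+C .$$

Letting $\beta\uparrow\beta(x)$ proves (a).

For (b), Lemma 5 applies with some $\beta>1$. The intervals of the failures are then disjoint and decreasing, and they lie above the interval of the censored subjects. So $\xi$ orders perfectly.

For (c), use only the full pattern, for which $r_J(V)=\dim V$. If $|x|>x^*$, part (b) applies. If $|x|<x^*$, then $\beta(x)<1$, and (a) excludes perfect ordering. ∎

### A.5 Proof of Theorem 2

We have $Q_n(0)\le(\pi_0+o_p(1))\log n$. If $x$ solves (3), then $(1+\varepsilon)x$ satisfies the hypothesis of Theorem 1(b). Scaling up a perfectly ordering predictor gives $\inf Q_n\le\{(1+\varepsilon)c^*+o_p(1)\}\log n$. This proves the upper bound.

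Now consider any $\phi$ with $Q_n(\phi)\le2\log n$. Call a noise gene *large* if $\|b_j\|\ge\kappa\Lambda$, and give it the pattern $\{l\ge1:|b_{jl}|\ge\kappa\lambda_2\}$. Let $x$ be the resulting profile. Then $|x|\le C$, and the penalty is at least $\{c(x)-o(1)\}\log n$.

Consider the noise coefficients outside this model. Each is at most $A=C\sqrt{\log n/n}$ in absolute value. By concavity, $\rho(t;\Lambda,\kappa)\ge t\rho(\kappa\Lambda;\Lambda,\kappa)/(\kappa\Lambda)$ for $t\le\kappa\Lambda$, so the norms of the small genes sum to at most $Cn\kappa\Lambda$. The large genes have at most $Cn$ omitted interactions. After enlarging $A$, the omitted coefficients thus have $\ell_1$ norm at most $nA$.

Their vector is therefore a convex combination of $n$-sparse vectors with entries bounded by $A$. By Lemma 1(b), its contribution $e$ to the predictor satisfies $\|e\|\le C\sqrt n\log n\max_i\|Z_i\|$. Hence (8) applies.

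If $\beta=\beta(x)>0$, then for every $V$,

$$(a-1)|x|\ge\beta\Big\{\pi(V)-\sum_Jx_Jr_J(V)\Big\}.$$

As $\beta\le1$, the profile $x/\beta$ is feasible in (3). Therefore $c(x)\ge\beta c^*$ and, since $r_J(V)\le\dim V$, also $|x|\ge\beta x^*$. Both inequalities are trivial when $\beta=0$. So, uniformly,

$$\frac{F(\phi)}{\log n}\ge\pi_0(1-\beta)-o_p(1),\qquad\frac{Q_n(\phi)-F(\phi)}{\log n}\ge\beta c^*-o(1).\tag{12}$$

Adding the two bounds gives the limit of $\inf Q_n$.

If $c^*<\pi_0$, near-optimality forces $\beta\to1$ in probability at $\hat\phi$. Then $|x|\ge x^*-o_p(1)$, and the second bound in (12) gives $F(\hat\phi)=o_p(\log n)$.

If $c^*>\pi_0$, near-optimality forces $\beta\to0$. The first bound in (12) then gives $F(\hat\phi)=(\pi_0+o_p(1))\log n$. The penalty is thus $o_p(\log n)$, so there are $o_p(n)$ large genes. ∎

### A.6 Proof of Theorem 3

Let $\phi^*=(\gamma^*,0)$. We first bound the gain of small models.

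**Lemma 6** *Assume Conditions 1 and 4. For $\eta\in(0,1/4)$ there is $\varepsilon>0$ such that the following holds with high probability. If $1\le k\le\varepsilon n$, $\phi$ uses at most $k$ noise genes, and $nF(\phi)\le nF(\phi^*)+\log^2n$, then*

$$\|\phi-\phi^*\|\le R_k:=n^\eta\sqrt{k/n},\qquad n\{F(\phi^*)-F(\phi)\}\le(a+C\eta)k\log n .$$

*Proof.* By convexity, the first bound follows if the hypothesis on $F$ fails throughout a sphere $\|\phi-\phi^*\|=R$ with $R\le R_k$, for vectors with at most $k$ noise genes.

*Step 1: $k\le n/\log^4n$.* Take $R=\sqrt{k/n}\,\log^2n\le1$, and let $\xi$ be the predictor of $\phi-\phi^*$. For every $t$, the variable $\xi_i/R-t$ has second moment at least $c(1+t^2)$ and fourth moment at most $C(1+t^4)$. The Paley–Zygmund inequality and $P(Y=\tau\mid U)\ge c$ give

$$P(|\xi_i/R-t|\ge c,\ Y_i=\tau)\ge c .$$

Over all such $\phi$ and $t$, these events have growth function at most $e^{Cn/\log^3n}=e^{o(n)}$. By the VC inequality, with high probability each of them contains at least $cn$ subjects.

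Let $\omega_{ii'}\ge c/n$ be the weights under $\phi^*$ in the risk set of failure $i$, and let $\bar\xi_i$ be the weighted mean of $\xi$. Since $e^z-1-z\ge\min(z^2,1)/3$,

$$F(\phi)-F(\phi^*)-\nabla F(\phi^*)^\top(\phi-\phi^*)=\frac1n\sum_{i\le d}\log\sum_{i'}\omega_{ii'}e^{\xi_{i'}-\bar\xi_i}\ge cR^2 .$$

The coordinates of $\nabla F(\phi^*)$ for $\gamma$ are $O_p(n^{-1/2})$. Those for noise genes are conditionally centered normal with variance at most $C/n$, because all risk sets have at least $cn$ members. The linear term is thus at most $CR\sqrt{k\log n/n}=o(R^2)$. Hence $n\{F(\phi)-F(\phi^*)\}\ge c\log^4n$ on the sphere.

*Step 2: $n/\log^4n<k\le\varepsilon n$.* Take $R=n^{\eta/2}$. The hypothesis implies $F(\phi)\le2\log n$. By (5), the predictor is then within $\log^2n$ of a decreasing sequence on all but $o(n)$ failures. Let $b$ denote the noise coefficients.

Suppose first that $\|b\|<\sqrt R$. Then $\|\gamma\|\ge R/2$. By Lemma 1(b), $U_i^\top\gamma/\|\gamma\|$ is within $o(1)$ of a decreasing sequence on all but $o(n)$ failures. But $U$ is bounded with nonsingular covariance. Uniformly in $\gamma$, at least $cn$ failures have this variable at least $c$ above its mean, and at least $cn$ have it at least $c$ below. By Lemma 1(c), order $n$ of the former fail late and order $n$ of the latter fail early. This is a contradiction.

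Suppose next that $\|b\|\ge\sqrt R$. Round the coefficients to multiples of $n^{-2}$. This changes each predictor value by at most one and leaves at most $n^{C\varepsilon n}$ vectors, including the choice of genes. The predictor values are bounded by $n$, so the decreasing sequence can be taken integer valued in $[-n,n]$. There are at most $C^n$ such sequences.

Since $\mathbb E(\delta ZZ^\top)$ is nonsingular, the uniform law shows that for each rounded vector at least $cn$ failures have conditional predictor standard deviation at least $c\sqrt R$. The probability that half of them lie within $2\log^2n$ of a given sequence is at most $2^n(C\log^2n/\sqrt R)^{cn/2}$. This is at most $n^{-c'n}$, with $c'>0$ not depending on $\varepsilon$. For small $\varepsilon$, the union bound tends to zero.

*Step 3: the gain.* We use a likelihood mixture, in the spirit of Barron and Cover (1991). Given the covariates, the past and the time of the next failure, the failing subject is drawn according to the true risk-set weights. Hence $\exp[n\{F(\phi^*)-F(\phi)\}]$ has mean one for each fixed $\phi$.

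Define a measure $\Pi$ of mass at most one as follows. Give size $k$ the weight $2^{-k}$, choose $k$ noise genes uniformly, and draw the coefficients uniformly from the ball of radius $2R_k$ about $\phi^*$. The dimension $D$ of this ball satisfies $k\le D\le Ck$. By Markov's inequality, with high probability,

$$\int e^{n\{F(\phi^*)-F(\phi)\}}\,d\Pi(\phi)\le n^\eta .$$

Take $\phi$ as in the lemma, and put $s=n^{-1/2-\eta}$. The cube $\phi+[-s,s]^D$ lies in one of these balls, and its $\Pi$-mass is at least $(2p)^{-k}(cn^{-2\eta})^D$. Design rows have squared norm at most $Ck\log^2n$. By Jensen's inequality and Hoeffding's lemma, the average of $nF$ over the cube is at most

$$nF(\phi)+Cns^2k\log^2n\le nF(\phi)+k .$$

Restricting the integral to the cube and applying Jensen's inequality again,

$$n\{F(\phi^*)-F(\phi)\}\le\eta\log n+k+k\log(2p)+D(2\eta\log n+C)\le(a+C\eta)k\log n.\qquad∎$$

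We now prove Theorem 3. The argument of Section A.5, with $e=0$, applies to (2). It proves the claim for $c^*<\pi_0$. For $c^*>\pi_0$, it shows that every minimizer has $o_p(n)$ noise genes.

Assume $c^*>\pi_0$. The profile with $x_\emptyset=\pi_0/a$ and no other pattern is feasible in (3), so $u>a$. Choose $\eta$ with $a+C\eta<u$ in Lemma 6.

Let $\mathcal M$ be a minimizer with $k$ noise genes. Let $P_{\mathcal M}$ be its charge for signal genes and their interactions, and let $P^*=O(\log n)$ be the charge of the true model. Some $\phi\in\mathcal M$ satisfies

$$nF(\phi)+u_nk\log n+P_{\mathcal M}\le nF(\phi^*)+P^*+1 .$$

If $k\ge1$, Lemma 6 gives

$$ck\log n+P_{\mathcal M}\le P^*+1.\tag{13}$$

Thus $k$ is bounded in every case, and Lemma 6 gives $\|\phi-\phi^*\|\to0$. So $\mathcal M$ contains the true model, and $P_{\mathcal M}\ge P^*$. Then (13) is impossible, so $k=0$.

Only finitely many models remain. Each one strictly larger than the true model gains $O_p(1)$ in log partial likelihood (Andersen and Gill 1982) and pays at least $v_n\log n$ more. The true model is therefore the unique minimizer. ∎

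### A.7 Proof of Proposition 1

The oracle estimator is $\sqrt n$-consistent, and its Breslow estimator is uniformly consistent (Andersen and Gill 1982). With high probability, the group penalties of the signal genes and the penalties of the true interactions are constant near it. The gradient of $F$ vanishes in the true coordinates. In the other interactions of signal genes, it is $O_p(n^{-1/2})=o_p(\lambda_2)$.

For a noise gene, the gradient is $-n^{-1}\sum_i\hat M_iX_{ij}Z_i$, where $\hat M_i$ are the fitted martingale residuals. Given the data, it is centered normal with covariance

$$n^{-2}\sum_i\hat M_i^2Z_iZ_i^\top=n^{-1}\{\mathbb E(\delta ZZ^\top)+o_p(1)\}.$$

Here we used $\mathbb E(M^2\mid U)=\mathbb E(\delta\mid U)$ for the true martingale residual $M$. The largest squared norm of these gradients is at most $\{2\sigma^2+o_p(1)\}\log p/n$, which is less than $\Lambda^2$ with high probability. Convexity of $F$ and $\rho'(0+;\lambda,\kappa)=\lambda$ now give local minimality. ∎
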